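# Linear convergence to the minimum-norm solution of pseudomonotone equilibrium problems with an error bound and a polyhedral solution set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo proved that a damped extragradient method converges strongly to the minimum-norm solution of a pseudomonotone Lipschitz-type equilibrium problem in a Hilbert space. If that solution is nonzero, the errors of his method are not summable. We give a method that has the same limit under the same hypotheses, stores a fixed number of vectors, and uses no problem constants. If a local error bound holds and the solution set is polyhedral, it converges linearly. Neither uniqueness nor strict complementarity is needed. Under the same error bound, the rate is $e^{-c\sqrt n}$ for a class of curved solution sets. In particular, the rate is linear for every solvable pseudomonotone piecewise affine variational inequality on a polyhedron in $\mathbb R^N$.

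## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $Q$ be either $C$ or $H$, and let $f:Q\times Q\to\mathbb R$ satisfy $f(y,y)=0$ on $C$. The *equilibrium problem* asks for $p\in C$ with

$$f(p,y)\ge0\qquad\text{for all }y\in C.\tag{EP}$$

We assume that its solution set $S$ is nonempty and that the following conditions hold.

**(C1)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(C2)** There is $c_0>0$ such that, for $x,y,z\in Q$,
$$f(x,z)\le f(x,y)+f(y,z)+c_0\|x-y\|^2+c_0\|y-z\|^2 .$$

**(C3)** Either $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for each $y\in C$, or $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C$.

**(C4)** $f(x,\cdot)$ is convex and lower semicontinuous on $Q$ for each $x\in Q$.

The set $S$ is then closed and convex. We write $x^*=P_S(0)$ and $D=\|x^*\|$.

Extragradient methods for (EP) go back to [8, 22]. Hieu [12] obtained strong convergence by combining Halpern's iteration with the half-space step of [4]. Muangchoo [16, Theorem 3.2] used an adaptive step size and the update

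$$x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_nz_n,\qquad \delta_n\to0,\quad\sum_n\delta_n=\infty,\tag{1.1}$$

where $z_n$ is an extragradient step from $x_n$, and proved that $x_n\to x^*$. The hypotheses stated in [16] imply ours with $Q=C$. The proof there applies (C2) outside $C$, which corresponds to $Q=H$. We cover both cases.

The damping in (1.1) selects $x^*$, but it also limits the speed. If $x^*\ne0$, then $\sum_n\|x_n-x^*\|=\infty$, however well conditioned the problem is (Proposition 3.4).

Other work weakens the hypotheses of strong convergence [7] or, for monotone equations, proves an $O(1/n)$ residual [3]. The results we know on the error in norm are of three kinds.

- Under error bounds, methods of Halpern and Haugazeau type approach the nearest solution at polynomial rates [1, 17].
- Under an error bound, the undamped extragradient method for variational inequalities converges linearly, but to an unspecified solution [23].
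- A linear rate to the prescribed solution is known in special cases. These include strong pseudomonotonicity, where the solution is unique [21], and weakly sharp monotone problems, where a small fixed regularization is exact [9, 20].

Dykstra's algorithm projects onto a polyhedron at a linear rate [6], but it needs the defining inequalities, which are not available for $S$. Ellipsoid methods need finite dimension and store a matrix.

**Question.** Can a method with fixed memory converge to $x^*$ under (C1)–(C4) alone, and do so linearly on well-conditioned problems with many solutions?

We give a positive answer for polyhedral solution sets.

(i) Algorithm 1 converges strongly to $x^*$ under (C1)–(C4). For $Q=H$, each iteration solves the same two subproblems as in [16].

(ii) Under a local error bound, the rate is linear if $S$ is the intersection of a closed affine subspace with finitely many half-spaces.

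(iii) Under the same error bound, the rate is $e^{-c\sqrt n}$ if $S$ is locally given by finitely many smooth inequalities with independent gradients. The same holds in $\mathbb R^N$ if $S$ is partly smooth at $x^*$ with strict complementarity.

The algorithm is not told which case occurs.

Several ingredients are borrowed. The outer update is Haugazeau's [11, 2], aggregation of cuts comes from bundle methods [14], and geometrically decreasing steps for sharp problems are classical [10]. The closest work in spirit concerns nonsmooth minimization. Davis and Jiang [5] obtain a nearly linear rate by treating the directions normal and tangent to an active manifold separately. Zhang and Sra [24] obtain linear rates for piecewise smooth functions with a bundle of cuts. Both use values of an objective function, and (EP) has none.

The new step is to run the damped iteration at several widely separated scales and to form one cut from each run. In the polyhedral case, the errors of these cuts have almost nonpositive mutual inner products and lie close to a finite-dimensional space. One of them must therefore be very small.

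Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 treats variational inequalities and fixed points, and Section 5 gives examples.

## 2. Preliminaries

For $v\in Q$ and $\chi>0$, put
$$Y_\chi(v)=\arg\min_{y\in C}\Big\{\chi f(v,y)+\tfrac12\|v-y\|^2\Big\}.$$
Our rates use the usual local error bound.

**(E)** There is $\kappa_0$ such that $\operatorname{dist}(v,S)\le\kappa_0\|v-Y_1(v)\|$ for all $v\in Q$ near $x^*$.

**Lemma 2.1.** *We have $S=\{p\in C: f(y,p)\le0\ \text{for all }y\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* One inclusion is (C1). If $p$ belongs to the right-hand side, then (C2) for the triple $(p,y,p)$ gives $f(p,y)\ge-2c_0\|y-p\|^2$ on $C$. Replace $y$ by $p+t(y-p)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives $f(p,y)\ge0$. The last assertion follows from (C4). □

**Lemma 2.2.** *For $v\in Q$, $\|v-Y_\chi(v)\|\ge\min\{1,\chi\}\,\|v-Y_1(v)\|$.*

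*Proof.* Let $a=v-Y_\chi(v)$ and $b=v-Y_1(v)$. The subdifferential of $f(v,\cdot)$ restricted to $C$ is monotone, so $\langle a/\chi-b,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|-\|b\|)(\|a\|-\chi\|b\|)\le0$. □

**Lemma 2.3** (Hoffman [13]). *Let $A$ be a closed affine subspace, and let $P=\{x\in A:\langle a_i,x\rangle\le\beta_i,\ i\le k\}$ be nonempty. There is $\sigma>0$ such that $\operatorname{dist}(x,P)\le\sigma\max_i(\langle a_i,x\rangle-\beta_i)_+$ for all $x\in A$.*

The finite-dimensional statement implies this one, since the inequalities involve only a finite-dimensional component of $x\in A$.

**Lemma 2.4.** *Let $Z\subset H$ be a subspace of finite dimension $m$. There is $\eta\in(0,1)$ with the following property. If $h_1,\dots,h_{2m+1}$ are nonzero and $\operatorname{dist}(h_i,Z)\le\eta\|h_i\|$ for all $i$, then $\langle h_k,h_\ell\rangle\ge\eta\|h_k\|\|h_\ell\|$ for some $\ell<k$.*

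*Proof.* Otherwise, normalize the vectors, project them onto $Z$, and let $\eta\to0$. By compactness, $Z$ contains $2m+1$ unit vectors with pairwise nonpositive inner products. By Rankin's theorem [18], there are at most $2m$ such vectors. □

The next definition isolates the geometry that the proof needs.

**Definition 2.5.** A set $M$ with $x^*\in M\subset S$ is a *ridge* if there are closed subspaces $W\subset E\subset\{x^*\}^\perp$ with $\dim(E\cap W^\perp)<\infty$, and constants $\sigma>0$, $L\ge0$, $r\in(0,1]$, such that

$$\operatorname{dist}(y,M)\le\sigma\langle x^*,y-p\rangle+\tfrac14\|y-p\|,\tag{G1}$$

$$\operatorname{dist}(p-p',E)\le L\max\{\|p-x^*\|,\|p'-x^*\|\}\,\|p-p'\|,\tag{G2}$$

$$\operatorname{dist}(x^*+w,S)\le L\|w\|^2.\tag{G3}$$

These are required for all $y\in S$ and $p,p'\in M$ within distance $r$ of $x^*$, and all $w\in W$ with $\|w\|\le r$. The ridge is *flat* if $L=0$.

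**Lemma 2.6.** *Let $A=x^*+A_0$, where $A_0$ is a closed subspace.*

(a) *If $S=\{x\in A:\langle a_i,x\rangle\le\beta_i,\ i\le k\}$, then $S$ has a flat ridge. We call such a set polyhedral.*

(b) *Suppose that, near $x^*$, $S$ coincides with $\{x\in A:g_i(x)\le0,\ i\le k\}$, where $g_i(x^*)=0$ and each $\nabla g_i$ is Lipschitz. If the vectors $a_i=P_{A_0}\nabla g_i(x^*)$ are linearly independent, then $S$ has a ridge.*

(c) *Let $H=\mathbb R^N$, and let $M\subset S$ be a $C^2$ manifold through $x^*$. Suppose that $S$ is partly smooth [15], that is, the normal cone $N_S(x^*)$ spans the normal space $N_M(x^*)$ and $N_S$ is continuous along $M$ at $x^*$. If $-x^*\in\operatorname{ri}N_S(x^*)$, then $M$ is a ridge.*

*Proof.* In (a) and (b), take $E=A_0\cap\{x^*\}^\perp$ and $W=E\cap\{a_1,\dots,a_k\}^\perp$. Then $\dim(E\cap W^\perp)\le k$.

(a) Recall that $\langle x^*,y-x^*\rangle\ge0$ on $S$, and let $M$ be the subset of $S$ where equality holds. Lemma 2.3 gives
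$$\operatorname{dist}(y,M)\le\sigma\langle x^*,y-x^*\rangle=\sigma\langle x^*,y-p\rangle\qquad(y\in S,\ p\in M).$$
Moreover $M-M\subset E$ and $x^*+W\subset S$.

(b) Choose $a_j'\in A_0$ biorthogonal to the $a_i$. For $x\in A$ near $x^*$, put
$$\Phi(x)=x-x^*+\sum_i\big(g_i(x)-\langle a_i,x-x^*\rangle\big)a_i'.$$
Then $\langle a_i,\Phi(x)\rangle=g_i(x)$, and for some $L'$,
$$\|\Phi(x)-\Phi(x')-(x-x')\|\le L'\max\{\|x-x^*\|,\|x'-x^*\|\}\|x-x'\|.\tag{2.1}$$
Thus $\Phi$ has a $2$-Lipschitz inverse on a small ball $U\subset A_0$ about $0$. It identifies $S$ locally with the cone $P=\{h\in A_0:\langle a_i,h\rangle\le0,\ i\le k\}$.

By (2.1), $\Phi^{-1}(h)=x^*+h+O(\|h\|^2)$. This proves (G3) and shows that $\langle x^*,h\rangle\ge0$ on $P$.

Put $F=P\cap\{x^*\}^\perp$ and $M=\Phi^{-1}(F\cap U)$. Since $F\subset E$, (2.1) gives (G2). For $y\in S$ and $p\in M$ near $x^*$, Lemma 2.3 gives
$$\operatorname{dist}(y,M)\le2\operatorname{dist}(\Phi(y),F)\le\sigma\langle x^*,\Phi(y)-\Phi(p)\rangle .$$
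For small $r$, (G1) now follows from (2.1).

(c) Let $E=W$ be the tangent space of $M$ at $x^*$. Conditions (G2) and (G3) hold because $M$ is $C^2$.

Choose a simplex of full dimension in $N_M(x^*)$, with vertices in $N_S(x^*)$ and with $-x^*$ in its relative interior. For $q\in M$ near $x^*$, the cone $N_S(q)\subset N_M(q)$ contains small perturbations of these vertices. It therefore contains a ball of $N_M(q)$, of fixed radius $\nu>0$, centred at the projection of $-x^*$ onto $N_M(q)$.

Given $y\in S$ near $x^*$, let $q$ be its nearest point in $M$. Then $y-q\in N_M(q)$, so
$$\nu\|y-q\|\le\langle x^*,y-q\rangle\le\langle x^*,y-p\rangle+D\operatorname{dist}(p-q,E).$$
Since $\|p-q\|\le2\|y-p\|$, (G2) yields (G1) for small $r$. □

## 3. Main Results

One *iteration* is one call of the following procedure. The number $\mu\in(0,1)$ is fixed. The step size $\chi$ starts at any $\chi_0>0$ and is carried over between calls.

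**Procedure $\mathrm{EG}(w)$.** Put $\bar w=P_Q(w)$ and $y=Y_\chi(\bar w)$. If $Q=C$, let $\Omega=C$. If $Q=H$, choose $\omega\in\partial f(\bar w,\cdot)(y)$ with $\bar w-\chi\omega-y\in N_C(y)$, and let
$$\Omega=\{v:\langle\bar w-\chi\omega-y,v-y\rangle\le0\}.$$
Compute
$$z=\arg\min_{v\in\Omega}\Big\{\chi f(y,v)+\tfrac12\|\bar w-v\|^2\Big\}.$$
If the inequality
$$2\chi\big[f(\bar w,z)-f(\bar w,y)-f(y,z)\big]\le\mu\big(\|\bar w-y\|^2+\|y-z\|^2\big)\tag{3.1}$$
fails, halve $\chi$ and start again. Otherwise return $(z,\rho)$, where $\rho\ge0$ and
$$\rho^2=\|w-\bar w\|^2+(1-\mu)\big(\|\bar w-y\|^2+\|y-z\|^2\big).$$

For $a,s\in H$ and $\beta\in\mathbb R$, let $\Pi(a;s,\beta)$ be the point of least norm in
$$\{v:\ \langle a,v-a\rangle\ge0,\ \ \langle s,v\rangle\ge\beta\}.$$
This projection onto two half-spaces has a closed form [11, 2].

The algorithm keeps a *record* $x$ and a *base point* $a$. To *offer* $(s,\beta)$ means to replace $x$ by $\Pi(a;s,\beta)$ if the latter has larger norm.

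**Algorithm 1.**

**Step 0.** Set $x=0$. For $j=0,1,2,\dots$, and for $K=1,2,4,\dots,2^j$ in turn, run *block* $(j,K)$. The block repeats the *round* formed by Steps 1–3 and is allowed $2^j/K$ iterations. When a further iteration would be needed, the current round is abandoned and the next block begins.

**Step 1.** Set $a=x$ and $(z,\rho)=\mathrm{EG}(a)$. If $\rho=0$, stop. Otherwise offer
$$\Big(z-a,\ \tfrac12\big(\|z\|^2-\|a\|^2+\rho^2\big)\Big).$$

**Step 2.** Set $\tau=\min\{\rho,\frac12\}$, $\varepsilon=\tau^8$, $J=\lceil2K\ln(1/\varepsilon)\rceil$, $t_\ell=\tau\varepsilon^\ell$ and $b_0=a$.

**Step 3.** For $\ell=0,\dots,K-2$, perform *sweep* $\ell$ as follows. (There are no sweeps if $K=1$.) Starting from $v_0=b_\ell$, compute for $i=0,\dots,J-1$
$$\delta_i=t_\ell(1-1/K)^i,\qquad w_i=(1-\delta_i)v_i,\qquad(v_{i+1},\rho_i)=\mathrm{EG}(w_i).$$
Set $b_{\ell+1}=v_J$ and $T_\ell=\sum_i\delta_i$. Offer the pair
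$$s_\ell=\frac1{T_\ell}\sum_i(v_{i+1}-w_i),\qquad\beta_\ell=\frac1{2T_\ell}\sum_i\big(\|v_{i+1}\|^2-\|w_i\|^2\big).$$

Let $x_n$ be the record after $n$ iterations. If the algorithm stops, we continue the sequence as a constant. The sums can be accumulated as they are formed, so the number of stored vectors is an absolute constant.

**Lemma 3.1.** *The step size never falls below $\chi_*=\min\{\chi_0,\mu/(4c_0)\}$, so it is halved only finitely often in the whole run. Moreover, the following hold for $(z,\rho)=\mathrm{EG}(w)$.*

(a) *For every $p\in S$,*
$$\|z-p\|^2+\rho^2\le\|w-p\|^2.\tag{3.2}$$
*In particular, $\rho\le\operatorname{dist}(w,S)$ and $\|z-w\|\le2\operatorname{dist}(w,S)$.*

(b) *If a sequence of inputs converges weakly to $\hat w$ and the corresponding values of $\rho$ tend to $0$, then $\hat w\in S$.*

(c) *Under (E), there is $\kappa>0$ such that $\operatorname{dist}(w,S)\le\kappa\rho$ for all $w$ near $x^*$.*

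*Proof.* By (C2), the test (3.1) holds whenever $2\chi c_0\le\mu$. This gives the lower bound on $\chi$.

(a) We have $C\subset\Omega\subset Q$, and $y$ also minimizes its objective over $\Omega$. Strong convexity of the two objectives gives
$$\chi f(\bar w,y)+\tfrac12\|y-\bar w\|^2+\tfrac12\|z-y\|^2\le\chi f(\bar w,z)+\tfrac12\|z-\bar w\|^2,$$
$$\chi f(y,z)+\tfrac12\|z-\bar w\|^2+\tfrac12\|p-z\|^2\le\chi f(y,p)+\tfrac12\|p-\bar w\|^2 .$$
Add these. Then use (3.1), $f(y,p)\le0$, and $\|\bar w-p\|^2\le\|w-p\|^2-\|w-\bar w\|^2$.

(b) Along the sequence, $\bar w-y\to0$ and $y\rightharpoonup\hat w$, so $\hat w\in C$. Fix $v\in C$ and $t\in(0,1]$. Convexity, (C2) and the optimality condition for $y$ give
$$tf(y,v)\ge f\big(y,y+t(v-y)\big)\ge\frac t\chi\langle\bar w-y,v-y\rangle-c_0\|\bar w-y\|^2-c_0t^2\|v-y\|^2 .$$
Pass to the limit, divide by $t$, and let $t\downarrow0$. We obtain $\liminf f(y,v)\ge0$.

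The first alternative in (C3) then gives $f(\hat w,v)\ge0$. The second, together with (C4), gives $f(v,\hat w)\le0$, and Lemma 2.1 applies.

(c) Since $\|\bar w-x^*\|\le\|w-x^*\|$, condition (E) and Lemma 2.2 give
$$\operatorname{dist}(w,S)\le\|w-\bar w\|+\frac{\kappa_0}{\min\{1,\chi_*\}}\|\bar w-y\|.\qquad\square$$

Call $(s,\beta)$ a *cut* if $\langle s,p\rangle\ge\beta$ for all $p\in S$. Put $\Delta(x)=D^2-\|x\|^2$.

**Lemma 3.2.** *Every offered pair is a cut, and every record satisfies*
$$\|x-x^*\|^2\le\Delta(x)\le2D\operatorname{dist}(x,S).\tag{3.3}$$
*After Step 1,*
$$\Delta(x)\le\Delta(a)-\rho^2.\tag{3.4}$$
*After any offer $(s,\beta)$, and for every $\alpha\in[0,1]$,*
$$\Delta(x)\le\Delta(a)-2\alpha\big(\beta-\langle s,a\rangle\big)+\alpha^2\|s-a\|^2.\tag{3.5}$$
*For $\alpha=1$, this reads $\Delta(x)\le D^2-2\beta+\|s\|^2$.*

*Proof.* Inequality (3.2) says that $2\langle z-w,p\rangle\ge\|z\|^2-\|w\|^2+\rho^2$. Hence all offered pairs are cuts.

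By induction, each record is the projection of $0$ onto a closed convex set containing $S$. Therefore $\langle x,p-x\rangle\ge0$ on $S$, and $\Pi$ is always defined. Taking $p=x^*$ gives the first inequality in (3.3). The second follows from $\|x\|\le D\le\|x\|+\operatorname{dist}(x,S)$.

The point $x'=\Pi(a;s,\beta)$ satisfies $\langle a,x'\rangle\ge\|a\|^2$ and $\langle s,x'\rangle\ge\beta$. Also $\|x'\|^2\ge2\langle h,x'\rangle-\|h\|^2$ for every $h$. The choice $h=a+s=z$ gives (3.4), and $h=(1-\alpha)a+\alpha s$ gives (3.5). □

**Theorem 3.3.** *Assume (C1)–(C4) and $S\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1.*

(a) *The sequence $\{x_n\}$ converges strongly to $x^*=P_S(0)$.*

(b) *If (E) holds, then $\|x_n-x^*\|=O(n^{-1/2})$.*

(c) *If (E) holds and $S$ has a ridge, then $\|x_n-x^*\|\le e^{-c\sqrt n}$ for some $c>0$ and all large $n$.*

(d) *If (E) holds and $S$ has a flat ridge, in particular if $S$ is polyhedral, then $\|x_n-x^*\|\le e^{-cn}$ for some $c>0$ and all large $n$.*

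Parts (a) and (b) follow the known analysis of Haugazeau's method [2, 17]. The new assertions are (c) and (d).

*Proof.* If the algorithm stops, then $a\in S$ by Lemma 3.1(b), and $a=x^*$ by (3.3). Assume that it never stops. Then $D>0$, since otherwise the first call would return $\rho=0$.

**Strong convergence.** The norms $\|x_n\|$ are nondecreasing and at most $D$. There are infinitely many rounds, and by (3.4) their values of $\rho$ in Step 1 tend to $0$. By Lemma 3.1(b), a weak cluster point of the base points lies in $S$, so its norm is at least $D$. Weak lower semicontinuity of the norm gives $\|x_n\|\to D$. Now (3.3) proves (a).

**The rate under (E) alone.** By Lemma 3.1 and (3.3), every sufficiently late round satisfies
$$\frac{\Delta(a)}{2D\kappa}\le\rho\le\sqrt{\Delta(a)}.\tag{3.6}$$
By (3.4), such a round increases $1/\Delta$ by at least $(2D\kappa)^{-2}$. Block $(j,1)$ has $2^j$ rounds, so for large $j$ it ends with $\Delta\le(2D\kappa)^22^{-j}$.

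The blocks with first index $j$ use fewer than $2^{j+1}$ iterations in total. Hence
$$n<2^{j+3}\quad\text{if iteration }n\text{ belongs to a block with first index }j+1.\tag{3.7}$$
This proves (b).

From now on, let $M$ be a ridge. Put $Z=E\cap W^\perp$ and $m=\dim Z$, and take $\eta$ from Lemma 2.4.

**The sweeps follow the ridge.** Let $v\in H$ and $p\in M$ be near $x^*$. Applying (G1) to $y=P_S(v)$ gives
$$\operatorname{dist}(v,M)\le(1+\sigma D)\operatorname{dist}(v,S)+\sigma\langle x^*,v-p\rangle+\tfrac14\|v-p\|.\tag{3.8}$$

Let $\delta>0$ be small, and suppose that $\|v-x^*\|\le\min\{1,1/(4\sigma)\}$. Put $d=\operatorname{dist}(v,M)$ and $(v^+,\rho')=\mathrm{EG}((1-\delta)v)$. By (3.2),
$$\|v^+-p\|^2\le\|v-p\|^2-2\delta\langle v,v-p\rangle+\delta^2(D+1)^2-\rho'^2 .$$
By (3.8),
$$\sigma\langle v,v-p\rangle\ge d-\tfrac12\|v-p\|-(1+\sigma D)\operatorname{dist}(v,S).$$
Lemma 3.1(c) gives $\operatorname{dist}(v,S)\le\kappa\rho'+\delta(D+1)$.

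Combine these three estimates and let $\|v-p\|\to d$. Such points $p$ stay near $x^*$, because $d\le\|v-x^*\|$. Maximizing the resulting quadratic in $\rho'$, we obtain
$$\operatorname{dist}(v^+,M)^2\le d^2-\frac{\delta d}{\sigma}+C_1\delta^2.\tag{3.9}$$
This holds whenever $\|v-x^*\|\le r_1$ and $\delta\le r_1$. The positive constants $r_1$ and $C_1$ do not depend on $K$.

Set
$$B=\max\{2\sigma C_1,\ 1/\sigma,\ 2(1+\sigma D)\kappa\},$$
and fix a power of two
$$K\ge\max\{4\sigma B,\ 2m+3\}.\tag{3.10}$$
The right-hand side of (3.9) is convex in $d$. On $[0,B\delta]$ it is at most $(B^2-B/(2\sigma))\delta^2$, which is at most $B^2(1-1/K)^2\delta^2$. Thus
$$\operatorname{dist}(v,M)\le B\delta\quad\Longrightarrow\quad\operatorname{dist}(v^+,M)\le B(1-1/K)\delta.\tag{3.11}$$

Consider a completed round with this $K$, and write $\Delta=\Delta(a)$. We take $\Delta$ small, which by (a) is true of all late rounds. The constants in $O(\cdot)$ below may depend on $K$ and on the problem, but not on the round. By (3.6), $\tau=\rho\le\sqrt\Delta$.

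For $p\in S$ we have $\langle x^*,a-p\rangle\le D\|a\|-D^2\le0$. So (3.8) and Lemma 3.1(c) give $\operatorname{dist}(a,M)\le B\tau$.

We now apply (3.11) inductively through the round. As long as $\operatorname{dist}(v_i,M)\le B\delta_i$, Lemma 3.1(a) gives
$$\|v_{i+1}-w_i\|=O(\delta_i),\qquad\|v_{i+1}-v_i\|=O(\delta_i).\tag{3.12}$$
Since $t_\ell\le T_\ell\le Kt_\ell$, the damping parameters of the whole round sum to at most $2K\tau$. All points therefore stay within $O(\sqrt\Delta)$ of $x^*$, so (3.11) remains applicable. Finally, $(1-1/K)^J\le\varepsilon^2$, so sweep $\ell$ ends with
$$\operatorname{dist}(b_{\ell+1},M)\le B\varepsilon^2t_\ell=B\varepsilon t_{\ell+1}.\tag{3.13}$$
This starts the induction in the next sweep.

**The cuts produced by the sweeps.** For $1\le\ell\le K-1$, use (3.13) to choose $p_\ell\in M$ with $\|p_\ell-b_\ell\|\le2B\varepsilon t_\ell$. For $1\le\ell\le K-2$, put
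$$p=p_1,\qquad u_\ell=\frac{p_{\ell+1}-p_\ell}{T_\ell},\qquad\hat s_\ell=p+u_\ell .$$
By (3.10), there are at least $2m+1$ such indices.

By (3.12), all points of sweep $\ell$, and all $p_k$ with $k\ge\ell$, lie within $O(t_\ell)$ of $p_\ell$. In addition,
$$\|u_\ell\|=O(1),\qquad\|p-a\|=O(\rho),\qquad\|p_\ell-x^*\|=O(\sqrt\Delta).$$

The definitions in Step 3 give the identities
$$s_\ell=\frac{b_{\ell+1}-b_\ell}{T_\ell}+\frac1{T_\ell}\sum_i\delta_iv_i,$$
$$\beta_\ell-\langle s_\ell,p_\ell\rangle=\frac1{T_\ell}\sum_i\Big\langle v_{i+1}-w_i,\ \frac{v_{i+1}+w_i}2-p_\ell\Big\rangle .$$
Since $t_\ell\le\varepsilon$ for $\ell\ge1$, it follows that
$$s_\ell=\hat s_\ell+O(\varepsilon),\qquad\beta_\ell=\langle s_\ell,p_\ell\rangle+O(t_\ell)=\langle\hat s_\ell,p\rangle+O(\varepsilon).\tag{3.14}$$

We test these cuts at two kinds of points of $S$. First, let $\ell<k$ and test cut $k$ at $p_\ell$. This gives $\langle s_k,p_k-p_\ell\rangle\le O(t_k)$. Now $p_k=p_{\ell+1}+O(t_{\ell+1})$ and $t_{\ell+1}\le\varepsilon T_\ell$. Dividing by $T_\ell$, we get
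$$\langle\hat s_k,u_\ell\rangle\le O(\varepsilon)\qquad(\ell<k).\tag{3.15}$$
Second, test cut $\ell$ at $P_S(x^*+w)$ and use (G3). This gives
$$-\langle\hat s_\ell,w\rangle\le\langle\hat s_\ell,x^*-p\rangle+O(L\|w\|^2+\varepsilon)\qquad(w\in W,\ \|w\|\le r).\tag{3.16}$$

Let $\Delta^+$ be the value of $\Delta(x)$ at the end of the round.

**Case 1: the ridge is flat.** We show that
$$\Delta^+=O(\Delta^2).\tag{3.17}$$
By (G2), both $p-x^*$ and $u_\ell$ lie in $E$. Hence
$$e_\ell:=\hat s_\ell-x^*=(p-x^*)+u_\ell$$
lies in $E$ and is orthogonal to $x^*$. By (3.15), and (3.16) with $w=0$,
$$\langle e_k,e_\ell\rangle=\langle\hat s_k,p-x^*\rangle+\langle\hat s_k,u_\ell\rangle\le O(\varepsilon)\qquad(\ell<k).\tag{3.18}$$
Maximizing over $w$ in (3.16) gives
$$r\operatorname{dist}(e_\ell,Z)=r\|P_We_\ell\|\le\langle e_\ell,x^*-p\rangle+O(\varepsilon)\le O(\sqrt\Delta)\|e_\ell\|+O(\varepsilon).$$

Suppose that $\|e_\ell\|\ge\Lambda\sqrt\varepsilon$ for every $\ell$, where $\Lambda\ge1$. For small $\Delta$, Lemma 2.4 applies and gives $\ell<k$ with $\langle e_k,e_\ell\rangle\ge\eta\Lambda^2\varepsilon$. This contradicts (3.18) if $\Lambda$ is a large enough constant.

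So $\|e_\ell\|=O(\sqrt\varepsilon)$ for some $\ell$. Since $\langle x^*,p\rangle=D^2$, (3.14) gives $s_\ell=x^*+O(\sqrt\varepsilon)$ and $\beta_\ell=D^2+O(\sqrt\varepsilon)$. By (3.5) with $\alpha=1$, $\Delta^+=O(\sqrt\varepsilon)$. As $\sqrt\varepsilon=\rho^4\le\Delta^2$, this proves (3.17).

**Case 2: the ridge is arbitrary.** We show that, for a constant $c_1\in(0,1)$,
$$\Delta^+\le(1-c_1)\Delta.\tag{3.19}$$
By (G2), $\operatorname{dist}(u_\ell,E)\le O(\sqrt\Delta)\|u_\ell\|$. Since $E\perp x^*$ and $\|p-x^*\|=O(\sqrt\Delta)$, we get $|\langle p,u_\ell\rangle|\le O(\sqrt\Delta)\|u_\ell\|$. Then (3.15) gives
$$\langle u_k,u_\ell\rangle\le O(\sqrt\Delta)\|u_\ell\|+O(\varepsilon)\qquad(\ell<k).\tag{3.20}$$
Next, $\langle p,x^*-p\rangle\le0$ because $\|p\|\ge D$. Also $\langle p,w\rangle=\langle p-x^*,w\rangle$ for $w\in W$. So (3.16) becomes
$$-\langle u_\ell,w\rangle\le O\big(\sqrt\Delta\,\|u_\ell\|+\sqrt\Delta\,\|w\|+\|w\|^2+\varepsilon\big).\tag{3.21}$$

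Suppose that $\|u_\ell\|\ge\Lambda\sqrt\Delta$ for every $\ell$, where $\Lambda\ge1$. Put $h=(\sqrt\Delta\,\|u_\ell\|)^{1/2}$. For small $\Delta$, we have $\sqrt\varepsilon\le\sqrt\Delta\le h\le r$. Maximizing (3.21) over $\|w\|\le h$ gives
$$\|P_Wu_\ell\|=O(h)\le O(\Lambda^{-1/2})\|u_\ell\|.$$
Therefore
$$\operatorname{dist}(u_\ell,Z)\le\operatorname{dist}(u_\ell,E)+\|P_Wu_\ell\|\le O\big(\sqrt\Delta+\Lambda^{-1/2}\big)\|u_\ell\|.$$
For $\Lambda$ large and $\Delta$ small, Lemma 2.4 and (3.20) give an index $k$ with $\eta\|u_k\|\le O(\sqrt\Delta)$. The constant here does not depend on $\Lambda$, so this is a contradiction for large $\Lambda$.

So $\|u_\ell\|=O(\sqrt\Delta)$ for some $\ell$. Note that
$$\langle p,p-a\rangle\ge\tfrac12\big(\|p\|^2-\|a\|^2\big)\ge\tfrac12\Delta,\qquad\varepsilon\le\rho\sqrt\Delta .$$
For this $\ell$, (3.14) and $\|p-a\|=O(\rho)$ give a constant $C_2\ge1$ with
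$$\|s_\ell-a\|^2\le C_2\Delta,\qquad\beta_\ell-\langle s_\ell,a\rangle\ge\tfrac12\Delta-C_2\rho\sqrt\Delta .$$
If $C_2\rho\ge\sqrt\Delta/4$, then (3.4) gives (3.19). Otherwise $\beta_\ell-\langle s_\ell,a\rangle\ge\Delta/4$, and (3.5) with $\alpha=1/(4C_2)$ gives (3.19).

**Counting iterations.** By (3.6), $\tau\ge\Delta^2$ in late rounds. Such a round, completed or not, uses at most
$$1+(K-1)J\le33K^2\ln(1/\Delta)$$
iterations.

Consider block $(j,K)$, with $K$ as in (3.10) and $j$ large. Let $A_1\le\dots\le A_q$ be the values of $\ln(1/\Delta)$ at the starts of its rounds. Only the last round can be incomplete, and
$$2^j/K\le33K^2(A_1+\dots+A_q).$$

For a flat ridge, (3.17) gives $A_{i+1}\ge\frac32A_i$. The sum is then at most $3A_q$, so $A_q\ge2^j/(99K^3)$.

For an arbitrary ridge, (3.19) gives $A_{i+1}\ge A_i+c_1$. The sum is then at most $(1+A_q/c_1)A_q$, so $A_q\ge c_22^{j/2}$ for some $c_2>0$.

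Every later record satisfies $\|x_n-x^*\|^2\le e^{-A_q}$. Together with (3.7), this proves (c) and (d). □

No choice of parameters in (1.1) gives either of these two rates.

**Proposition 3.4.** *Let $x^*\ne0$, and let $\{x_n\}$ be an infinite sequence satisfying (1.1) with $\gamma_n,\delta_n\in[0,1]$. Suppose that $\|z_n-x^*\|\le\|x_n-x^*\|$ for large $n$, as in [16, (3.16)]. Then $\sum_n\|x_n-x^*\|=\infty$.*

*Proof.* For large $n$,
$$\delta_n\|x_n\|\le\|x_{n+1}-x_n\|+\|z_n-x_n\|\le\|x_{n+1}-x^*\|+3\|x_n-x^*\|.$$
If the errors were summable, then $\|x_n\|\to D>0$ and $\sum_n\delta_n<\infty$, contrary to (1.1). □

The choice $\gamma_n=1-\delta_n$ covers Halpern's iteration with anchor $0$.

**Remark 3.5.** The rates are asymptotic and count iterations in exact arithmetic. The sweeps use very small damping parameters, and we make no claim about floating-point performance. We do not know whether the exponent $\sqrt n$ in (c) can be improved.

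## 4. Applications

For $f(x,y)=\langle\mathcal Ax,y-x\rangle$, problem (EP) is the variational inequality for $\mathcal A$ on $C$. The subproblems become projections, and $Y_1(v)=P_C(v-\mathcal Av)$.

We use Robinson's theorem [19] in the following form. If $R:\mathbb R^N\to\mathbb R^N$ is piecewise affine and has a zero, then there is $\kappa_0$ such that $\operatorname{dist}(v,R^{-1}(0))\le\kappa_0\|R(v)\|$ whenever $\|R(v)\|$ is small enough. Piecewise affine maps are understood to be continuous, with finitely many polyhedral pieces.

**Corollary 4.1.** *Let $C\subset\mathbb R^N$ be a polyhedron. Let $\mathcal A:\mathbb R^N\to\mathbb R^N$ be piecewise affine and pseudomonotone on $C$. If the variational inequality has a solution, then Algorithm 1 converges R-linearly to its minimum-norm solution.*

*Proof.* The map $\mathcal A$ is Lipschitz, so (C1)–(C4) hold with $Q=H$. The map $R=I-Y_1$ is piecewise affine with zero set $S$, and Robinson's theorem gives (E). The set $S$ is a finite union of polyhedra and is convex, so it is a polyhedron. Theorem 3.3(d) applies. □

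**Corollary 4.2.** *Let $\mathcal B:H\to H$ be a strict pseudo-contraction, for example a nonexpansive map, with nonempty fixed point set $S$. Apply Algorithm 1 with $C=H$ and $f(x,y)=\langle x-\mathcal Bx,y-x\rangle$. Then $x_n\to x^*=P_S(0)$.*

*Suppose also that $\operatorname{dist}(v,S)\le\kappa_0\|v-\mathcal Bv\|$ near $x^*$. Then the convergence is R-linear if $S$ is polyhedral, and the error is $O(e^{-c\sqrt n})$ for some $c>0$ if $S$ has a ridge.*

*Proof.* The map $I-\mathcal B$ is monotone and Lipschitz, and $Y_1=\mathcal B$. Apply Theorem 3.3. □

## 5. Illustrations

In these examples the rates are derived from the results above. No numerical experiments are reported.

**Example 5.1.** Let $C\subset\mathbb R^N$ be a polyhedron, and consider the Nash–Cournot bifunction [22]
$$f(x,y)=\langle G_1x+G_2y+g,\ y-x\rangle .$$
Assume that $G_2$ is symmetric, that $G_2$ and $G_1-G_2$ are positive semidefinite, and that $S\ne\emptyset$. Then $f$ is monotone and (C1)–(C4) hold with $Q=H$.

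The map $Y_1$ solves a strictly convex quadratic program whose linear term is affine in the parameter, so it is piecewise affine. The proof of Corollary 4.1 gives linear convergence to $x^*$. This includes singular matrices, for which the equilibrium need not be unique.

**Example 5.2.** The second test problem in [16] is
$$f(x,y)=\|x\|\sum_{i=2}^5\big(y^{(i)}-x^{(i)}\big),\qquad C=[-1,\infty)\times[1,\infty)^4 .$$
Here $S=[-1,\infty)\times\{(1,1,1,1)\}$ and $x^*=(0,1,1,1,1)$. Near $x^*$ we have $Y_1=P_S$, so (E) holds and Algorithm 1 converges linearly.

In the method of [16], the extragradient step leaves a positive first coordinate unchanged. With the stated starting point and the stated choice $\delta_n=1/(10(n+2))$, that method satisfies
$$\|x_n-x^*\|\ge5\prod_{k<n}(1-\delta_k)\asymp n^{-1/10}.$$

**Example 5.3.** Let $H$ have any dimension. Let $T$ be a bounded linear operator from $H$ to a Hilbert space, with closed range. Let $C$ be a finite intersection of closed half-spaces, put $\mathcal Ax=T^*(Tx-g)$, and assume $S\ne\emptyset$. This is a constrained least-squares problem, and $S=C\cap(x^*+\ker T)$ is polyhedral.

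For $y=Y_1(v)$ and $p=P_S(y)$, the projection inequality gives
$$\|T(y-p)\|^2\le\langle\mathcal Ay,y-p\rangle\le(1+\|T\|^2)\,\|v-y\|\,\|y-p\|.$$
Apply Lemma 2.3 to the projection of $y$ onto $x^*+\ker T$. Since the range of $T$ is closed, this bounds $\|y-p\|$ by a constant multiple of $\|T(y-p)\|$. Hence (E) holds, and Algorithm 1 converges linearly to the minimum-norm solution. Both the dimension and the codimension of $S$ may be infinite.

## References

[1] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[2] H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264.

[3] R.I. Boţ and E. Chenchene, *Extra-gradient method with flexible anchoring: strong convergence and fast residual decay*, arXiv:2410.14369 (2024).

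[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148** (2011), 318–335.

[5] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, Found. Comput. Math. (2024).

[6] F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case*, Numer. Funct. Anal. Optim., **15** (1994), 537–565.

[7] B.V. Dinh, T.T.H. Thanh, B.T. Tuyen and J.S. Chen, *The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces*, manuscript.

[8] S.D. Flåm and A.S. Antipin, *Equilibrium programming using proximal-like algorithms*, Math. Program., **78** (1996), 29–41.

[9] M.P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim., **18** (2007), 1326–1350.

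[10] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Program., **13** (1977), 329–347.

[11] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[12] D.V. Hieu, *Halpern subgradient extragradient method extended to equilibrium problems*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat., **111** (2017), 823–840.

[13] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49** (1952), 263–265.

[14] K.C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program., **27** (1983), 320–341.

[15] A.S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., **13** (2002), 702–725.

[16] K. Muangchoo, *A new explicit extragradient method for solving equilibrium problems with convex constraints*, Nonlinear Funct. Anal. Appl. (2022).

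[17] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv preprint (2015).

[18] R.A. Rankin, *The closest packing of spherical caps in n dimensions*, Proc. Glasgow Math. Assoc., **2** (1955), 139–144.

[19] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study, **14** (1981), 206–214.

[20] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511 (2023).

[21] Y. Shehu, O.S. Iyiola, D.V. Thong and N.T.C. Van, *An inertial subgradient extragradient algorithm extended to pseudomonotone equilibrium problems*, Math. Methods Oper. Res., **93** (2021), 213–242.

[22] D.Q. Tran, M.L. Dung and V.H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57** (2008), 749–776.

[23] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., **60** (1995), 237–252.

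[24] Z. Zhang and S. Sra, *Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces*, arXiv preprint (2025).
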